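# A Short Proof of Sole Survival on a Complete Adversary Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the sole-survivor theorem of Li, Morse, Liu and Başar for the power allocation game. There are at least two countries, all adversaries of one another. A Nash equilibrium is an allocation at which no country has a strictly better deviation in the partial order defined by the game's preference axioms. It is shown that a given country is safe, and all others unsafe, at some equilibrium if and only if that country has positive power and every other country is weaker than its own adversaries combined. One formula produces the allocation, and one inequality shows that it is an equilibrium.

## I. Introduction

In [1], Li, Morse, Liu and Başar use the *power allocation game* (PAG) of [2] to ask when a country can survive in a network of friends and adversaries. Their central result on complete graphs, Theorem 3 of [1], is the subject of this paper. It says that if all countries are adversaries and each is weaker than the rest combined, then there is a Nash equilibrium at which one country is safe and all others are unsafe.

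The proof in [1] sets the intended survivor aside and treats two cases, according to whether one of the remaining countries outweighs the others. The first case has its own construction. The second uses the existence of a balanced equilibrium, which Li and Morse prove by induction on the number of countries [3, Theorem 3]. In both cases the absence of profitable deviations is asserted rather than checked. More recently, Zhang, Li and Mei [4, Theorem 2] studied complete adversary graphs in an integer version of the game. When no country outweighs the rest, they construct an equilibrium with no safe country, also by induction.

The proof below uses a single construction, with no induction and no balanced-equilibrium lemma. It also checks all deviations at once and gives the exact condition for a prescribed survivor. Its ingredients have precedents. The plan of letting the other countries exhaust one another is from [1]. Laying lengths end to end and pairing points half the total length apart is the device behind Madow's systematic sampling [5] and McNaughton's wrap-around rule [6]. Comparing total threat with total power is how Li and Morse show that some country always survives [7, Lemma 1]. Here the pairing is applied with self-overlap allowed, which merges the two cases of [1], and the comparison is applied after a deviation, which proves stability.

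Section II reviews the game, and Section III proves the theorem. Section IV, which the proof does not use, discusses other readings of equilibrium and the bipartite result of [1].

## II. The Power Allocation Game

Only environments without friends are needed. The countries are labeled by $\mathbf n=\{1,\dots,n\}$. Country $j$ has power $p_j\ge 0$ and a set $\mathcal A_j\subseteq\mathbf n\setminus\{j\}$ of adversaries, and the adversary relation is symmetric.

A *power allocation matrix* is a nonnegative real matrix $U=[u_{jk}]_{n\times n}$ whose $j$-th row sums to $p_j$ and vanishes outside $\{j\}\cup\mathcal A_j$. Country $j$ keeps $u_{jj}$ in reserve and directs $u_{jk}$ against its adversary $k$. Its *support* and *threat* are

$$
\sigma_j(U)=u_{jj}+\sum_{k\in\mathcal A_j}u_{jk}=p_j,
\qquad
\tau_j(U)=\sum_{k\in\mathcal A_j}u_{kj}.
$$

Country $j$ is *safe*, *precarious* or *unsafe* according as $\tau_j(U)$ is less than, equal to or greater than $p_j$. It *survives* unless it is unsafe. Let $\mathcal S_j(U)$ denote the set of its safe adversaries.

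Without friends, the preference axioms of [1] read as follows.

**Axiom 1.** Country $j$ weakly prefers $V$ to $U$ if $\mathcal S_j(V)\subseteq\mathcal S_j(U)$ and $j$ either survives at $V$ or is unsafe at $U$. It is indifferent if it and its adversaries have the same states at $U$ and $V$.

**Axiom 2.** Country $j$ strongly prefers $V$ to $U$ if it survives at $V$ and is unsafe at $U$.

A *deviation* by $j$ from $U$ is a power allocation matrix $V$ that agrees with $U$ outside row $j$. It leaves $\tau_j$, and hence the state of $j$, unchanged. The deviation is therefore *profitable*, meaning strictly better for $j$ in the partial order defined by the axioms, exactly when

$$
\mathcal S_j(V)\subsetneq\mathcal S_j(U). \tag{1}
$$

A *Nash equilibrium* is a matrix from which no country has a profitable deviation. This is the definition given in words in [1], and the one under which Example 2 of [1] is correct. It is also how [4] describes the model of Li and Morse. Section IV-A treats the stricter condition displayed in [1].

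## III. Countries' Survival

### Example 1

Take the environment of Example 2 of [1]:

1. Countries: $\mathbf n=\{1,2,3\}$.
2. Powers: $p=[8,6,4]$.
3. Relations: every two countries are adversaries.

To make country 3 the survivor, cut a circle of circumference $14$ into arcs of lengths $8$ and $6$, owned by countries 1 and 2. Let each point attack the owner of its antipode. The two countries then direct $6$ units against each other, while $2$ units of country 1 face its own arc and stay in reserve. Country 3 matches these $2$ units and divides its remaining power equally. The result is

$$
U=\begin{bmatrix}2&6&0\\6&0&0\\3&1&0\end{bmatrix},
\qquad [\tau_1,\tau_2,\tau_3]=[9,7,0].
$$

Only country 3 survives. Country 1 could remove its safety with $4$ units, but it needs $5$ units to keep country 2 from becoming safe, and it has only $8$.

The same construction works in general.

**Theorem 1.** *In a PAG with $n\ge2$ countries that are all adversaries of one another, a given country is safe and all others are unsafe at some Nash equilibrium if and only if that country has positive power and every other country is weaker than its own adversaries combined. In other words, for $i\in\mathbf n$, there is a Nash equilibrium $U$ with $\sigma_i(U)>\tau_i(U)$ and $\sigma_j(U)<\tau_j(U)$ for all $j\neq i$ if and only if*

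$$
p_i>0
\qquad\text{and}\qquad
p_j<\sum_{k\ne j}p_k\quad\text{for all } j\ne i. \tag{2}
$$

*Proof.* Necessity follows from $p_i>\tau_i(U)\ge0$ and $p_j<\tau_j(U)\le\sum_{k\ne j}p_k$. Now assume (2).

*The allocation.* Cut a circle of circumference $L=\sum_{j\ne i}p_j$ into half-open arcs $I_j$ of lengths $p_j$, $j\neq i$. For $j,k\ne i$, let $u_{jk}$ be the length of the set of points of $I_j$ whose antipodes lie in $I_k$ (zero if $L=0$). The antipodal map is a length-preserving involution, so these numbers form a symmetric array whose $j$-th row and column both sum to $p_j$.

An arc meets its antipodal image only if it is longer than $L/2$, and at most one arc is that long. Such an arc and its image cover the circle, so they overlap in length $u_{jj}=2p_j-L$, which is less than $p_i$ by (2). Hence

$$
\varepsilon=\frac{1}{n-1}\Big(p_i-\sum_{j\ne i}u_{jj}\Big)>0 .
$$

Complete the matrix by setting

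$$
u_{ij}=u_{jj}+\varepsilon,\qquad u_{ji}=u_{ii}=0\qquad (j\ne i).
$$

Row $i$ sums to $p_i$, so $U$ is a power allocation matrix. Its threats are

$$
\tau_i(U)=0<p_i,\qquad
\tau_j(U)=(p_j-u_{jj})+(u_{jj}+\varepsilon)>p_j\quad(j\ne i).
$$

Thus $i$ is safe and all other countries are unsafe.

*Equilibrium.* Country $i$ has no safe adversary, so it has no profitable deviation. Let $V$ be a deviation by a country $j\ne i$. Total threat never exceeds total power:

$$
\sum_{k\in\mathbf n}\tau_k(V)\le\sum_{k\in\mathbf n}p_k .
$$

Since $\tau_j(V)=\tau_j(U)>p_j$, some $k\ne j$ has $\tau_k(V)<p_k$. So $\mathcal S_j(V)$ is nonempty and cannot be a proper subset of $\mathcal S_j(U)=\{i\}$. By (1), the deviation is not profitable. ∎

**Corollary 1** (Theorem 3 of [1]). *If all countries are adversaries of one another and $p_j<\sum_{k\ne j}p_k$ for every $j\in\mathbf n$, then there is a Nash equilibrium at which one country is safe and all others are unsafe. Any country of positive power can be chosen as the survivor.*

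*Proof.* The hypothesis forces $n\ge2$ and some power to be positive. Condition (2) then holds for every $i$ with $p_i>0$. ∎

## IV. Scope of the Survival Prediction

### A. Other Readings of Equilibrium

The proof of Theorem 1 shows that no deviation from $U$ lowers the number of the deviator's safe adversaries. So $U$ remains an equilibrium when countries may trade one adversary for another and rank outcomes by that number, as they do in [4].

The formula displayed after the definition of equilibrium in [1] asks that every deviation be weakly worse for the deviator. For a partial order this is stricter than the absence of profitable deviations, because it also excludes incomparable ones. Call $U$ *robust* if it meets this requirement, that is, if $\mathcal S_j(U)\subseteq\mathcal S_j(V)$ for every country $j$ and every deviation $V$ by $j$. The same matrix settles this version.

**Theorem 2.** *In a PAG with $n\ge2$ countries that are all adversaries of one another, there is a robust matrix at which $i$ is safe and all others are unsafe if and only if $i$ is the unique strongest country. In other words, such a matrix exists if and only if $p_i>p_j$ for all $j\ne i$.*

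*Proof.* If $p_j\ge p_i$ for some $j\ne i$, then $j$ removes the safety of $i$ by directing all its power against $i$, so no such matrix is robust.

Conversely, if $p_i>p_j$ for all $j\neq i$, then (2) holds. Take the matrix $U$ constructed for Theorem 1. It has $\mathcal S_i(U)=\emptyset$, and $\mathcal S_j(U)=\{i\}$ for $j\ne i$. Since $\tau_i(U)=0$, every deviation $V$ by $j\ne i$ has $\tau_i(V)\le p_j<p_i$, so $i\in\mathcal S_j(V)$. ∎

Under this stricter reading, Theorem 3 of [1] would be false for $p=[1,1,1]$, and two of the three equilibria in Example 2 of [1] would not be equilibria. This is why Section II uses the definition given in words.

### B. Bipartite Adversary Graphs

Theorem 5 of [1] concerns bipartite adversary graphs without friends. It states that $i$ is safe at some equilibrium if

$$
p_j\le\sum_{k\in\mathcal A_j}p_k\quad\text{for all }j\in\mathcal A_i,
\qquad\text{and}\qquad
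\sum_{j\in\mathcal A_i}p_j<\sum_{k\in\bigcup_{j\in\mathcal A_i}\mathcal A_j}p_k .
$$

That statement is not reproved here because it fails as printed, even with all inequalities strict.

### Example 2

1. Countries: $\mathbf n=\{1,\dots,6\}$.
2. Powers: $p=[1,3,3,1,3,4]$.
3. Relations: the graph is bipartite with sides $\{1,5,6\}$ and $\{2,3,4\}$, where $\mathcal A_1=\{2,3,4\}$, $\mathcal A_5=\{2,3\}$ and $\mathcal A_6=\{4\}$.

For $i=1$, the conditions read $3\le4$, $3\le4$, $1\le5$ and $7<8$. Suppose that country 1 is safe at $U$. By symmetry, assume $u_{25}\le u_{35}$. Let country 2 deviate by directing $3/2$ against each of its adversaries, 1 and 5. Country 1 becomes unsafe. If country 5 was not safe at $U$, then $u_{35}\ge3/2$, so it is still not safe. The deviation satisfies (1). Hence country 1 is safe at no equilibrium.

## V. Conclusion

On a complete adversary graph, the sole-survivor theorem follows from an antipodal pairing and the fact that total threat cannot exceed total power. The argument also identifies exactly which countries can be the survivor. One direction for further work is to find the exact condition for a country to be safe at some equilibrium on a bipartite graph. Example 2 suggests that it involves all subsets of that country's adversaries, as the Hall-type condition for balanced equilibria in [3] involves all subsets of each side.
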